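# Learning Intersections of Halfspaces from Equivalence Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of rounds needed to learn from equivalence queries is well understood, but the learning rules that attain it search the entire version space. The running time is open for very simple classes. For an intersection of two halfspaces over $\{0,1\}^n$, $O(n^2)$ queries suffice, yet to our knowledge no equivalence-query algorithm running in time $2^{o(n)}$ was known.

We show that intersections of $k\le n$ arbitrary halfspaces can be learned exactly from equivalence queries in time $2^{\tilde O(k^{3/2}\sqrt n)}$. The counterexamples may be fully adversarial, and nothing is assumed about weights or margins. The same bound follows for distribution-free PAC learning. There, the recent algorithm of Alman, Patel and Servedio takes time $2^{\sqrt n(\log n)^{O(k)}}$, so for intersections we improve the dependence on $k$ exponentially. The proof combines a volume argument with a determinant potential. In each step this potential is halved, either by restricting the examples or by learning about one facet.

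## 1 Introduction

A learner that repairs a deployed model from counterexamples spends two resources: rounds of interaction, and computation between rounds. Angluin (1988) introduced the following model, in which both can be measured.

> **Learning from Equivalence Queries**
>
> A target $c$ is chosen from a known class $\mathcal H$ of functions $\mathcal X\to\{0,1\}$. In round $t=1,2,\ldots$:
>
> - The learner submits a program computing a function $h_t:\mathcal X\to\{0,1\}$.
> - If $h_t=c$, the interaction ends.
> - Otherwise the environment reveals a pair $(x_t,c(x_t))$ of its choice with $h_t(x_t)\ne c(x_t)$.
>
> The learner *runs in time $T$* if its total computation, and the evaluation of any $h_t$ at any point, take at most $T$ steps.

The number of rounds is governed by the Littlestone dimension. Littlestone (1988) proved this for unrestricted hypotheses. Braverman, Livni, Mansour, Moran and Nissim (2026) proved it for proper learners facing symmetric counterexample generators. Neither rule is efficient: the first computes Littlestone dimensions of version spaces, and the second also solves a game with one strategy per surviving hypothesis. This paper takes up the computational question for a basic class.

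A single halfspace over $\{0,1\}^n$ can be learned in polynomial time (Maass and Turán, 1994). Learning an intersection of two has been a central problem since Baum (1990) and Blum and Rivest (1992). The class has Littlestone dimension $O(n^2)$, so the difficulty is purely computational. The weights may be exponentially large, and the adversary may place counterexamples exponentially close to either boundary. The usual route to an online learner is to express the target as the sign of a low-degree polynomial. Here that route is closed, because degree $\Omega(n)$ can be necessary (Sherstov, 2013).

In the easier PAC model, the $2^{\Omega(n)}$ barrier was broken by Alman, Patel and Servedio (2026). Their algorithm uses independent samples. Its running time for $k$ halfspaces is doubly exponential in $k$, and the bound is below $2^n$ only for $k=O(\log n/\log\log n)$.

**Overview of our contributions.** We learn intersections of $k$ halfspaces exactly, from adversarial counterexamples, in time $2^{\tilde O(k^{3/2}\sqrt n)}$. This is $2^{\tilde O(\sqrt n)}$ for polylogarithmic $k$. It remains $2^{n^{1-\Omega(1)}}$ up to $k=n^{1/3-\varepsilon}$, for any fixed $\varepsilon>0$. The main new tool is a procedure that removes one facet from the problem while increasing the share of errors due to the other facets by only a polynomial factor. It can therefore be applied many times in succession.

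**Organization of the paper.** Section 2 defines the class and states the results. Section 3 explains the proof. Sections 4 and 5 discuss related work and open questions. The appendices contain complete proofs.

## 2 Main Results

### 2.1 Intersections of Halfspaces

For $n,B\ge2$, let $\mathcal X_{n,B}=\{x\in\mathbb Z^n:\|x\|_\infty\le 2^B\}$. The domain $\mathcal X$ may be any subset of $\mathcal X_{n,B}$, such as the Boolean cube.

**Definition (Intersection of halfspaces).** A function $c:\mathcal X\to\{0,1\}$ is an *intersection of $k$ halfspaces* if there are $w_j\in\mathbb R^n$ and $b_j\in\mathbb R$ such that
$$c(x)=1\iff \langle w_j,x\rangle>b_j\quad\text{for all } j\in[k].$$
We call the $k$ inequalities the *facets* of $c$.

**Example 1 (Integer programs).** The feasible set of a 0/1 integer program with $k$ constraints is such an intersection. A counterexample is an assignment whose feasibility the current model misjudges.

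**Example 2 (Multiclass linear predictors).** For a linear predictor with $k+1$ labels, the set of instances receiving a given label is an intersection of $k$ halfspaces.

### 2.2 Statement of Results

> **Theorem 1 (Equivalence queries).** For $1\le k\le n$, there is a randomized algorithm that, with probability at least $1-2^{-n}$, exactly learns any intersection of $k$ halfspaces over $\mathcal X\subseteq\mathcal X_{n,B}$ from equivalence queries in time
> $$2^{O\left(k^{3/2}\sqrt n\,\log^{5/2}(nB)\right)}.$$
> This holds against every counterexample generator, including one that sees the algorithm's random bits.

Exchanging the labels gives the same result for unions. The algorithm needs no knowledge of the generator, so it applies in particular to all the symmetric generators of Braverman et al. (2026). The earlier subexponential online algorithms that we know of require small weights or a margin (Klivans, O'Donnell and Servedio, 2004; Klivans and Servedio, 2008). Theorem 1 appears to be new already for $k=2$.

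> **Theorem 2 (PAC learning).** For $1\le k\le n$, intersections of $k$ halfspaces over $\mathcal X_{n,B}$ can be PAC learned under every distribution, to error $\varepsilon$ with confidence $1-\delta$, in time
> $$2^{O\left(k^{3/2}\sqrt n\,\log^{5/2}(nB)\right)}\cdot\mathrm{poly}\bigl(1/\varepsilon,\log(1/\delta)\bigr).$$

The closest result is the $2^{\sqrt n(\log n)^{O(k)}}$ bound of Alman, Patel and Servedio (2026). It covers arbitrary Boolean functions of $k$ halfspaces. Theorem 2 covers only intersections and unions, and for these it replaces $(\log n)^{O(k)}$ by a polynomial in $k$ and $\log (nB)$.

Patel and Vempala (2026) learn intersections with margin $\rho$ in time $\mathrm{poly}(k,1/\varepsilon,1/\rho)\exp\bigl(O(\sqrt{n\log(1/\rho)\log k})\bigr)$. Their dependence on $k$ is better. On the cube, however, $\log(1/\rho)$ can be of order $n\log n$, and their bound then exceeds $2^n$.

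**Proper hypotheses.** Our hypotheses are improper, and against arbitrary counterexamples this is probably unavoidable. Blum and Rivest (1992) reduce Set Splitting on $n$ elements to deciding whether a labeled subset of $\{0,1\}^n$ is consistent with an intersection of two halfspaces. A proper learner decides this if it is repeatedly given a misclassified sample point. Under the randomized Exponential Time Hypothesis, it therefore cannot run in time $2^{o(n)}$.

**Future Research.** We do not know whether the exponent in Theorem 1 is optimal, and polynomial time remains open for $k=2$. A nearer goal is to replace $k^{3/2}$ by $\mathrm{polylog}(k)$, as is possible under a margin assumption. Further questions appear in Section 5.

## 3 Proof Overview

### 3.1 Predicting a Few Labels

A *forecaster* watches a sequence of labeled examples and may abstain on any of them. Suppose that on every sufficiently long sequence, with probability $2^{-b}$, it makes $N\gg b$ predictions and all are correct. A weighted vote among $2^{O(b)}$ copies of it then cannot keep receiving counterexamples (Appendix A.2).

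A forecaster may therefore guess many bits and ignore nearly all examples. Ours passes to shorter and shorter subsequences in $k$ stages. Stage $j$ makes violations of facet $j$ rare. After the last stage, almost every remaining example is positive.

### 3.2 Removing One Facet

Fix a facet, and let $T$ be the set of examples violating it. After a linear change of coordinates and a rescaling, the examples are vectors $z$ in the unit ball and the facet has an unknown unit normal $u$. Call $\langle u,z\rangle$ the *height* of $z$. We can arrange that an $\Omega(1/n)$ fraction of the examples are *outliers*, with height at least $1/(4\sqrt n)$ in absolute value. The other heights may be arbitrarily small.

**Covering the violators.** Guess a few members of $T$. Then draw a random linear functional that is nearly nonnegative on all positive examples seen so far, and nearly nonpositive on the guessed ones. We call it a *probe*, and its *region* is the set where its value is at most a small threshold. A volume argument shows that subexponentially many probes cover almost all of $T$ by regions in which *every positive example has small height*.

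**An idealized case.** Suppose first that "small" means zero. For each region, maintain the span $U$ of the positive examples seen in it. There are three possibilities.

1. Many examples in some region lie outside its current $U$. At most $n$ of them are positive, so the forecaster can predict that a long run of them is negative.
2. For one of the covering regions, $U$ has more than half the ambient dimension. Since $u\perp U$, we can pass to the quotient by $U$, which halves the dimension.
3. Almost all of $T$ lies in known subspaces of at most half the dimension. These subspaces divide the examples into pieces and a remainder. We move to a part that has its share of the outliers. If it is a piece, the dimension is halved. If it is the remainder, $T$ has become rare and the stage ends.

Outliers have nonzero height, so the dimension cannot reach zero. The stage therefore ends within $O(\log n)$ rounds.

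**General case.** Heights are only approximately zero, and approximate spans lose too much precision when the argument is iterated. We instead maintain two ellipsoids, described by matrices $W$ and $P$. The first contains the current examples. On the second, the height is known to be small. The role of the dimension is played by
$$\Phi(P,W)=\ln\det(P+W)-\ln\det P .$$
The positive examples in a region define a third ellipsoid. It can replace one of the first two so as to roughly halve $\Phi$, with only a polynomial loss in precision (Lemma 7).

**Counting the cost.** The main sequence is only ever *partitioned*. By averaging, we can choose parts so that a stage increases the share of violators of earlier facets by a polynomial factor. It thus suffices to reduce each set $T$ to density $\tau=2^{-\tilde O(k)}$.

Guessing $r$ members of a set of density $\tau$ costs $\tilde O(rk)$ bits, and the volume argument costs $\tilde O(n/r)$ more. Taking $r\approx\sqrt{n/k}$ gives $\tilde O(\sqrt{nk})$ bits per stage, and $\tilde O(k^{3/2}\sqrt n)$ in total.

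## 4 Additional Related Work

For two halfspaces, Lu obtained a $2^{O(\sqrt n)}$ PAC bound at fixed accuracy, confidence and bit length (see arXiv:2612.19653 and the account in arXiv:2612.42369). The latter preprint agnostically learns intersections of $o(n^2/(\log\log n)^2)$ halfspaces, to constant excess error, in time $2^{o(n)}$. It allows noise and many more facets, whereas Theorem 1 gives exact identification against an adversary. Hardness results for a growing number of halfspaces are due to Klivans and Sherstov (2009) and Tiegel (2024).

Several of our ingredients adapt known ideas.

- The vote among abstaining predictors is a specialists algorithm (Freund et al., 1997).
- Lemma 4 is an online variant of Forster's transform (2002). Alman, Patel and Servedio also combine this transform with guessed regions.
- Lemma 6 guesses a few negative examples and samples a random consistent halfspace. This follows the idea behind the margin bound of Patel and Vempala. Here we use the sample to certify small heights, since there may be no margin with which to separate.
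- Counting updates by a determinant is standard (Cesa-Bianchi, Conconi and Gentile, 2005).
- The dichotomy in the idealized case is modeled on the rank-halving argument of Nisan and Wigderson (1995).

## 5 Additional Directions for Future Research

Our algorithm uses subexponentially many queries, although polynomially many suffice with unbounded computation. Can subexponential time and polynomially many rounds be achieved together, at least for symmetric generators?

The probes rely on having a label class that lies on one side of every facet. General Boolean functions of halfspaces have no such class. No such labeled examples are available under the bandit feedback of Braverman et al. either. It would be interesting to obtain time $2^{\mathrm{poly}(k)\cdot\tilde O(\sqrt n)}$ for general functions of $k$ halfspaces, or for $k$-label linear predictors with bandit feedback.

## Appendix A. Proof of Theorem 1

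### A.1 Conventions and Parameters

By Cramer's rule, every halfspace over $\mathcal X_{n,B}$ has integer coefficients of $O(n(B+\log n))$ bits for which no domain point lies on the boundary. Append a coordinate $1$ to each instance and enlarge $B$. This changes $\log(nB)$ by a constant factor, and lets us assume the following.

- Instances and normals are integer vectors with entries at most $2^B$ in absolute value.
- Each $\langle w_j,x\rangle$ is a nonzero integer, and $c(x)=1$ if and only if all $k$ of them are positive.
- $B\ge n\ge2$, and $B$ exceeds a sufficiently large absolute constant.

Set
$$\ell=\lceil3\log_2B\rceil,\qquad N=2^\ell\ge B^3,\qquad \tau=N^{-5k-2},\qquad \theta_i=N^{i-\ell-1}\quad(0\le i\le\ell).$$
For the probes, set
$$r=\bigl\lceil\sqrt{n\ell/k}\bigr\rceil,\qquad \Delta=\Bigl\lceil\frac{n\log_2(2/\theta_0)}{r}\Bigr\rceil,\qquad p=\bigl\lceil 8\cdot2^\Delta\ln(8/\tau)\bigr\rceil .$$
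Let $g$ be the least power of two with $g\ge8r/\tau$, and let $F=g(g+1)^rp$. Let $Q$ be the least power of two with $Q\ge2N^2F/\tau$. Finally, let $L=N(NQ^\ell)^k$.

We have $\log g=O(k\ell)$ and $\log(1/\theta_0)=O(\ell^2)$. Since $k\le n$, both $r\log g$ and $\Delta$ are $O(\sqrt{nk}\,\ell^{3/2})$. Hence
$$\log Q=O(\sqrt{nk}\,\ell^{3/2}),\qquad \log L=O(k^{3/2}\sqrt n\,\ell^{5/2}).$$
In particular $\log L=O(B^2\ell^{5/2})$, so $2^N>L^8$. We give an algorithm that runs in time $L^{O(1)}$.

### A.2 From Forecasters to Equivalence Queries

A sequence $(x_1,y_1),\ldots,(x_L,y_L)$ is *consistent* if some target labels it correctly. Repetitions are allowed. At time $t$, a *forecaster* sees $x_t$ and the earlier labeled examples, and either predicts $y_t$ or abstains. It *succeeds* if it makes at least $N$ predictions and the first $N$ are correct.

**Proposition 3.** There is a randomized forecaster, running in time $L^{O(1)}$, that succeeds with probability at least $L^{-6}$ on each fixed consistent sequence of length $L$.

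We first deduce the theorem.

> **Algorithm: Equivalence-Query Learner**
>
> 1. Create $L^8$ forecasters with independent random tapes. Give each weight $1$.
> 2. Submit the hypothesis $h$ that presents $x$ to each forecaster as its next instance and returns the weighted majority of the predictions. Ties are resolved as $0$.
> 3. On a counterexample $(x,y)$, set the weight of each forecaster that predicted $h(x)$ to zero. Double the weight of each that predicted $y$. Append $(x,y)$ to the sequence seen by all forecasters, and return to step 2.

There are at most $(2|\mathcal X|)^L$ consistent sequences, and $\ln(2|\mathcal X|)=O(nB)\le L/2$. On any one sequence, all copies fail with probability at most $e^{-L^2}$. So with probability at least $1-e^{-L^2/2}\ge 1-2^{-n}$, *every* consistent sequence has a successful copy. Fix tapes with this property.

On a counterexample, the weight that is deleted is at least the weight that is doubled. The total weight therefore never exceeds $L^8$. If there were $L$ counterexamples, a successful copy would reach weight $2^N>L^8$, which is impossible. Thus the learner stops within $L$ queries and runs in time $L^{O(1)}$.

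The argument applies to all consistent sequences simultaneously. The adversary may therefore know the tapes, and may even change the target subject to consistency. It remains to prove Proposition 3.

### A.3 Finding a Frame

Consider a sequence of instances divided into $N$ consecutive blocks of equal size. Put $A_1=\mathrm{Id}$. For $x_t$ in block $a$, let $z_t=\lambda_tx_t$, where $\lambda_t$ is the integer power of two for which
$$\tfrac14<z_t^\top A_a^{-1}z_t\le1 .$$
Let $A_{a+1}$ be $A_a$ plus the average of $z_tz_t^\top$ over block $a$. The matrix $A_a$ is known before block $a$ begins.

**Lemma 4.** For each facet normal $w$, there is a block $a$ in which at least a $1/(16n)$ fraction of the indices satisfy
$$\frac{\langle w,z_t\rangle^2}{w^\top A_aw}\ge\frac1{16n}.$$

*Proof.* Let $\mu_a$ be the average of the displayed ratio over block $a$. Then $w^\top A_{a+1}w=(1+\mu_a)\,w^\top A_aw$.

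For $S\succeq0$ we have $\det(\mathrm{Id}+S)\ge1+\operatorname{tr}S$. Hence $\det A_{a+1}\ge\frac54\det A_a$, and the AM–GM inequality gives $\operatorname{tr}A_{N+1}\ge n(5/4)^{N/n}$.

Since $|\langle w,x_t\rangle|\ge1$, we have $\|z_t\|^2\le n4^B\langle w,z_t\rangle^2$. Also $1\le\|w\|^2\le n4^B$. It follows that $\operatorname{tr}A_{N+1}\le n4^B\,w^\top A_{N+1}w$, and so
$$\exp\Bigl(\sum_a\mu_a\Bigr)\ge\frac{w^\top A_{N+1}w}{w^\top A_1w}\ge\frac{(5/4)^{N/n}}{n16^B}\ge e^{N/(8n)}.$$
The last step uses $\ln(5/4)-1/8>0.09$ and $N/n\ge B^2$. Thus $\mu_a\ge1/(8n)$ for some $a$. Each ratio is at most $1$ by Cauchy–Schwarz, and the claim follows. ∎

Within a chosen block with matrix $A$, we write $z_t$ for $A^{-1/2}z_t$ and put $u=A^{1/2}w/\|A^{1/2}w\|$. Then $\|z_t\|\le1$, $\|u\|=1$, and $\langle u,z_t\rangle$ has the sign of $\langle w,x_t\rangle$. The ratio in Lemma 4 becomes $\langle u,z_t\rangle^2$.

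This change of coordinates only simplifies notation. The procedures below can be run in the original rational coordinates, with $v^\top Av$ in place of $\|v\|^2$ and with $A$ in place of the identity matrix.

### A.4 Covering the Violators

We use the following consequence of polynomial-time sampling from convex bodies (Dyer, Frieze and Kannan, 1991) and ellipsoid rounding (Grötschel, Lovász and Schrijver, 1988).

**Fact 5.** Let $K$ be the intersection of a rational ellipsoid $\mathcal E$ with finitely many rational halfspaces. Suppose that $K$ contains a translate of $\sigma\mathcal E$. In time polynomial in the input length, $\log(1/\sigma)$ and $1/\xi$, one can draw a rational point that lies in each convex set $C\subseteq K$ with probability at least $\operatorname{vol}(C)/\operatorname{vol}(K)-\xi$.

When the assumption fails, we stop the sampler at its time limit and use an arbitrary vector.

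Fix a sequence $(z_1,y_1),\ldots,(z_m,y_m)$ with $\|z_t\|\le1$ and $g\mid m$. Fix a unit vector $u$ with $\langle u,z_t\rangle\ge0$ whenever $y_t=1$, and a threshold $\theta\in[\theta_0,1]$. Let $T=\{t:\langle u,z_t\rangle<0\}$.

A *probe* is a vector $v$ created at some time. It *catches* $t$ if it was created before $z_t$ arrived and $\langle v,z_t\rangle\le\theta$. It is *sound at time $t$* if
$$s<t,\quad y_s=1,\quad \langle v,z_s\rangle\le\theta\quad\Longrightarrow\quad\langle u,z_s\rangle\le2n\theta .$$
An index $t$ is *covered* if it is caught by a probe that is sound at time $t$.

**Lemma 6.** There is an online randomized procedure, which does not know $u$ and creates at most $F$ probes, such that with probability at least $1/2$ all but $\tau m$ indices of $T$ are covered.

*Proof.* For a time $t$ and a set $S$ of indices, define
$$K(t,S)=\left\{v:\ \|v\|\le2,\quad \langle v,z_s\rangle\ge-\theta\ \text{ for all } s<t\text{ with }y_s=1,\quad \langle v,z_s\rangle\le\theta\ \text{ for all } s\in S\right\}.$$
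If $S\subseteq T$, this body contains the ball of radius $\theta$ around $u$.

*The procedure.* Divide the sequence into $g$ equal intervals starting at $t_1,\ldots,t_g$, and put $t_{g+1}=m+1$. Independently mark one uniformly random index in each interval. At the start of interval $b$, consider every set $S$ of at most $r$ earlier marked indices. For each, draw $p$ probes from $K(t_b,S)$ by Fact 5, with $\sigma=\theta/2$ and $\xi=2^{-\Delta}/8$. This creates at most $F$ probes.

*A chain of bodies.* For the analysis, define sets $S_b\subseteq T$, starting with $S_1=\emptyset$. Write $K_b=K(t_b,S_b)$. Call an index $t\in T$ of interval $b$ *deep* if
$$\operatorname{vol}K(t_{b+1},S_b\cup\{t\})<2^{-\Delta}\operatorname{vol}K_b .$$
If the marked index of interval $b$ is deep, add it to $S_b$ to form $S_{b+1}$. Otherwise let $S_{b+1}=S_b$.

The bodies $K_b$ are nested, and their volume can decrease by a total factor of at most $(2/\theta)^n\le2^{r\Delta}$. So there are at most $r$ additions. In particular, the procedure samples from $K_b$ for every $b\le g$.

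Given the earlier marks, the probability of an addition in interval $b$ equals the fraction of deep indices in that interval. The expected number of deep indices is therefore at most $rm/g\le\tau m/8$.

*Indices that are not deep.* Fix the marks, and let $t\in T$ be an index of interval $b$ that is not deep. Consider the convex set
$$C_t=\tfrac1n u+\bigl(1-\tfrac1n\bigr)K(t_{b+1},S_b\cup\{t\})\subseteq K_b .$$
Its volume is at least $\frac14 2^{-\Delta}\operatorname{vol}K_b$, since $(1-1/n)^n\ge1/4$.

Let $v=\frac1nu+(1-\frac1n)v'$ be a point of $C_t$. Since $\langle u,z_t\rangle<0$ and $\langle v',z_t\rangle\le\theta$, we have $\langle v,z_t\rangle\le\theta$. Moreover, if $s<t$ is positive and $\langle v,z_s\rangle\le\theta$, then
$$\langle u,z_s\rangle=n\langle v,z_s\rangle-(n-1)\langle v',z_s\rangle\le2n\theta .$$
So $t$ is covered whenever one of the $p$ probes drawn from $K_b$ lands in $C_t$. They all miss with probability at most $(1-2^{-\Delta}/8)^p\le\tau/8$.

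The expected number of uncovered indices in $T$ is thus at most $\tau m/4$. Markov's inequality completes the proof. ∎

### A.5 Halving the Potential

For positive definite $P$ and $W$, recall that $\Phi(P,W)=\ln\det(P+W)-\ln\det P$.

**Lemma 7.** Let $\Phi=\Phi(P,W)$ and $0\preceq G\preceq NW$. Call $G$ *light* if
$$\ln\det(P+G/N)-\ln\det P\le\Phi/2,$$
and *heavy* otherwise.

1. If $G$ is light, then $\Phi(NP,\,P+G)\le\Phi/2+1/4$.
2. If $G$ is heavy, then $\Phi(NP+G,\,W)\le\Phi/2+1/4$.
3. If $\Phi\le1$, then $W\preceq2P$.

*Proof.* Write $\bar P=P+G/N$, so that $P\preceq\bar P\preceq P+W$. Note that $n/N\le1/4$.

For part 1, let $\nu_a\ge1$ be the eigenvalues of $P^{-1}\bar P$. Then
$$\Phi(NP,P+G)=\sum_a\ln(\nu_a+1/N)\le\sum_a\ln\nu_a+n/N\le\Phi/2+1/4 .$$

For part 2, let $\kappa_a\ge1$ be the eigenvalues of $\bar P^{-1}(P+W)$. Heaviness gives $\sum_a\ln\kappa_a<\Phi/2$. Since $1+\kappa_a/N\le\kappa_a(1+1/N)$,
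$$\Phi(N\bar P,W)\le\Phi(N\bar P,P+W)=\sum_a\ln(1+\kappa_a/N)\le\Phi/2+1/4 .$$

For part 3, every eigenvalue of $P^{-1}W$ is at most $e^\Phi-1<2$. ∎

### A.6 One Round

Fix a consistent sequence and a target that labels it. Fix a stage $j\in[k]$ and a frame, and let $u$ be the unit normal of facet $j$ in that frame. Among the indices of the frame's block, let

- $T$ be those violating facet $j$;
- $E$ be those violating at least one of the facets $1,\ldots,j-1$;
- $O$ be the *outliers*, those with $\langle u,z_t\rangle^2\ge1/(16n)$.

These sets are used only in the analysis. Define
$$\varepsilon_j=\tau N^{5(j-1)},\qquad \eta_i=\frac{4^{-i}}{16n},\qquad \beta_i=8^i\cdot16nN\varepsilon_j,\qquad \Phi_0=n\ln(1+\theta_0^{-2})=O(n\ell^2).$$
A *state* consists of a nonempty index set $I$ and positive definite matrices $P,W$. It is *good at level $i$* if

- **(G1)** $z_tz_t^\top\preceq W$ for all $t\in I$;
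- **(G2)** $u^\top Pu\le\theta_i^2$;
- **(G3)** $\Phi(P,W)\le2^{-i}\Phi_0+1/2$;
- **(G4)** $|O\cap I|\ge\eta_i|I|$ and $|E\cap I|\le\beta_i|O\cap I|$.

**Claim 8.** No state is good at level $\ell$.

*Proof.* Since $\Phi_0\le N/2$, condition (G3) gives $\Phi\le1$, and so $W\preceq2P$. Every $t\in I$ then satisfies
$$\langle u,z_t\rangle^2\le u^\top Wu\le2\theta_\ell^2=2N^{-2}<\frac1{16n}.$$
Thus $I$ has no outliers, contradicting (G4). ∎

We now describe round $i$ on a state with $m=|I|$ divisible by $Q$. Number the elements of $I$ as $1,\ldots,m$.

> **Procedure: Round $i$**
>
> Run Lemma 6 on $I$ with $\theta=\theta_i$. Each probe $v$ keeps a matrix $G_v$, initially zero. An index $t$ caught by $v$ is *familiar* to $v$ if $z_t^\top(P+G_v)^{-1}z_t\le1$, and *novel* otherwise. If $t$ is novel and its label turns out to be $1$, *update* $G_v\leftarrow G_v+z_tz_t^\top$. A probe is light or heavy according to its current $G_v$.
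>
> Guess one of the following instructions in advance.
>
> **Predict $(v,a)$.** Predict $0$ on each index that is novel to $v$ while $v$ has had exactly $a$ updates.
>
> **Select.** Name a probe $v^\star$, or none. Let $t^\star$ be the index whose update first makes $v^\star$ heavy, with $t^\star=\infty$ if there is no such index. Partition $I$ as follows.
>
> - $J_{\rm late}$ contains the indices $t>t^\star$.
> - $J_{v,a}$ contains the indices $t\le t^\star$ such that, when $t$ arrives, $v$ is the first light probe to which $t$ is familiar, and $v$ has had $a$ updates. "First" refers to a fixed ordering of the probes.
> - $J_{\rm rest}$ contains all other indices.
>
> Cut each part into consecutive *chunks* of exactly $m/Q$ indices, leaving fewer than $m/Q$ over. Name one chunk $J$ and pass it on:
>
> - if $J\subseteq J_{v,a}$, the next state is $(J,\ NP,\ P+G)$, where $G$ is $G_v$ after $a$ updates;
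> - if $J\subseteq J_{\rm late}$, the next state is $(J,\ NP+G,\ W)$, where $G$ is $G_{v^\star}$ just after $t^\star$;
> - if $J\subseteq J_{\rm rest}$, the stage ends with index set $J$.

The procedure is online. Whether $t\in J$ is determined before $y_t$ is seen, and the new matrices are known when the first element of $J$ arrives.

We allow $0\le a<N$. There are then at most $NF+(F+1)(NF+2)Q\le Q^4$ instructions. We guess uniformly from a list padded to length $Q^4$.

**Lemma 9.** Suppose the state is good at level $i<\ell$. With probability at least $1/(2Q^4)$, one of the following happens.

- **(a)** The round makes at least $N$ predictions, and the first $N$ are correct.
- **(b)** The next state is good at level $i+1$.
- **(c)** The stage ends with a set $J$ satisfying $|(E\cup T)\cap J|\le\varepsilon_{j+1}|J|$.

*Proof.* Condition on an outcome of the probe procedure for which the conclusion of Lemma 6 holds. The instruction is guessed independently, so it suffices to exhibit one that works.

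*Each probe has fewer than $N$ updates.* An update multiplies $\det(P+G_v)$ by $1+z_t^\top(P+G_v)^{-1}z_t>2$. After $N$ updates, (G1) would give $P+G_v\preceq N(P+W)$, and hence $2^N<N^ne^{\Phi(P,W)}$. The right side is $2^{O(n\ell^2)}$, whereas $N\ge B^3$, a contradiction. In particular, $G_v\preceq NW$ always holds.

*The case of many novel indices.* Suppose that for some $(v,a)$, at least $N$ negative indices are novel to $v$ while it has had exactly $a$ updates. A positive novel index ends this period, so it can come only after all of them. Thus Predict $(v,a)$ gives (a).

From now on assume that no such pair exists. Then at most $N^2F\le\tau m$ negative indices are novel to any probe.

*The remainder has few violators.* Let $t^\star$ be the first index after which some probe is both heavy and sound at time $t^\star+1$. Let $v^\star$ be such a probe. If there is no such index, name no probe. Soundness at one time implies soundness at all earlier times, so $t^\star$ is indeed the index at which $v^\star$ first becomes heavy.

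Let $t\in T\cap J_{\rm rest}$ be covered by a probe $v$. Since $t\le t^\star$ and $v$ is sound at time $t$, the probe $v$ is light when $t$ arrives. Since $t\in J_{\rm rest}$, it is not familiar to $v$. So $t$ is a negative index that is novel to $v$. Adding the uncovered indices gives
$$|T\cap J_{\rm rest}|\le2\tau m .$$

*Choosing the chunk.* Let $D=(E\cap I)\cup(T\cap J_{\rm rest})$. Since $\beta_i\eta_i=2^iN\varepsilon_j\ge2\tau$, condition (G4) gives $|D|\le2\beta_i|O\cap I|$. We discard three kinds of indices.

1. Indices left over when the parts are cut. There are at most $(NF+2)m/Q\le\tau m<\frac14|O\cap I|$ of them, using $\tau\le N^{-7}$ and $\eta_i\ge N^{-3}$.
2. Chunks with $|O\cap J|<\frac14\eta_i|J|$. Together they contain at most $\frac14\eta_im\le\frac14|O\cap I|$ outliers.
3. Chunks with $|D\cap J|>8\beta_i|O\cap J|$. Together they contain at most $|D|/(8\beta_i)\le\frac14|O\cap I|$ outliers.

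Some outlier remains, and its chunk $J$ satisfies
$$|O\cap J|\ge\eta_{i+1}|J|,\qquad |D\cap J|\le\beta_{i+1}|O\cap J| .$$
Select this chunk. In particular, it satisfies (G4) at level $i+1$. There are three cases.

**Case 1: $J\subseteq J_{\rm rest}$.** Here $D\cap J=(E\cup T)\cap J$. Also $\beta_{i+1}\le N^3\cdot16nN\varepsilon_j\le\varepsilon_{j+1}$. This gives (c).

**Case 2: $J\subseteq J_{v,a}$.** Every $t\in J$ is familiar to $v$, which means that $z_tz_t^\top\preceq P+G$. This is (G1). Next, $u^\top(NP)u\le N\theta_i^2\le\theta_{i+1}^2$, which is (G2). The matrix $G$ is light, so Lemma 7(1) gives (G3). This proves (b).

**Case 3: $J\subseteq J_{\rm late}$.** Condition (G1) is inherited. The matrix $G$ is a sum of fewer than $N$ terms $z_sz_s^\top$, over positive indices $s\le t^\star$ caught by $v^\star$. By soundness, each of them has $0\le\langle u,z_s\rangle\le2n\theta_i$. Hence
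$$u^\top(NP+G)u\le N(1+4n^2)\theta_i^2\le N^2\theta_i^2=\theta_{i+1}^2,$$
which is (G2). The matrix $G$ is heavy, so Lemma 7(2) gives (G3). This proves (b). ∎

### A.7 Proof of Proposition 3

> **Algorithm: Forecaster**
>
> 1. Start with $I=\{1,\ldots,L\}$.
> 2. For each stage $j=1,\ldots,k$:
>    - Run the construction of Section A.3 on $I$. Guess one of its $N$ blocks, and replace $I$ by that block. In its frame, set $P=\theta_0^2\,\mathrm{Id}$ and $W=\mathrm{Id}$.
>    - Run rounds $i=0,1,\ldots,\ell-1$, each on the state passed on by the previous one, until the stage ends. A Predict instruction cancels all later steps.
> 3. Divide $I$ into runs of $N$ consecutive elements. Guess one run and predict $1$ on it.

The steps form a pipeline: each receives the elements of its index set as they arrive. They use independent random bits. On all other indices the forecaster abstains, as it does if the guesses make a step undefined or no round ends the stage.

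Each stage divides $|I|$ once by $N$ and at most $\ell$ times by $Q$. The sizes are therefore determined by the guesses, and every required divisibility follows from the choice of $L$.

**Probability of success.** Once we condition on the random bits of the earlier steps, the input to the next step is a fixed sequence. The preceding lemmas thus apply to it.

We maintain that at the start of stage $j$, at most an $\varepsilon_j$ fraction of $I$ violates an earlier facet. This is trivial for $j=1$.

Suppose it holds for $j$. With probability at least $1/N$, we guess a block provided by Lemma 4 for $w_j$. In that block, outliers have density at least $\eta_0$, and $E$ has density at most $N\varepsilon_j=\beta_0\eta_0$. The initial state is therefore good at level $0$.

Now apply Lemma 9 repeatedly. By Claim 8, outcome (b) cannot occur $\ell$ times. So with probability at least $(2Q^4)^{-\ell}$, either the forecaster succeeds through outcome (a), or outcome (c) establishes the invariant for stage $j+1$.

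After stage $k$, the fraction of negative examples in $I$ is at most $\varepsilon_{k+1}=N^{-2}$. There are then fewer negative examples than runs, so some run is entirely positive. We guess it with probability at least $1/L$. Altogether, the probability of success is at least
$$\bigl(N(2Q^4)^\ell\bigr)^{-k}L^{-1}\ge L^{-6}.$$

**Running time.** There are at most $k\ell$ rounds, each with at most $F\le L$ probes and at most $L$ examples. The frames satisfy $\mathrm{Id}\preceq A_a\preceq2^N\mathrm{Id}$, and all block sizes and scaling factors are powers of two. So, in the original coordinates, all the matrices have dyadic entries of bit length $\mathrm{poly}(N,\log L)$.

Familiarity is a rational comparison. So is lightness, which is equivalent to
$$\det(P+G/N)^2\le\det P\cdot\det(P+W).$$
Each call to the sampler takes time $L^{O(1)}$, so the total time is $L^{O(1)}$. This proves Proposition 3, and with it Theorem 1. ∎

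## Appendix B. Proof of Theorem 2

We use the standard simulation of Angluin (1988). Run the learner of Section A.2 with $L^8\lceil\ln(2/\delta)\rceil$ forecasters. To accommodate the extra copies, divide them into $q=\lceil\ln(2/\delta)\rceil$ independent groups of size $L^8$, and run the learner with each group in turn for at most $L$ queries.

Answer each query by drawing $\lceil\varepsilon^{-1}\ln(2qL/\delta)\rceil$ fresh labeled examples. If one is misclassified, return it as a counterexample. Otherwise stop and output the current hypothesis.

Each group has the property established in Section A.2 with probability at least $1-1/e$. So with probability at least $1-\delta/2$, some group receives fewer than $L$ counterexamples and the simulation produces an output.

A hypothesis with error greater than $\varepsilon$ passes its test with probability at most $\delta/(2qL)$, and there are at most $qL$ tests. With probability at least $1-\delta$, the simulation therefore outputs a hypothesis of error at most $\varepsilon$. It runs in time $L^{O(1)}\,\mathrm{poly}(1/\varepsilon,\log(1/\delta))$. ∎
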